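# Iterative Scaling Methods for Maximum Entropy: Convergence Rates from the Tail of the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative scaling (IS) and coordinate descent train maximum entropy models through one-variable sub-problems. The standard error bounds for randomized coordinate descent after $K$ passes over the data are of order $1/K$, or $1/K^2$ with momentum. We give a randomized IS method without momentum whose rate depends on how fast the weights decay.

Let $a_1\ge\dots\ge a_n$ be the sizes of the optimal weights, scaled by coordinate-wise curvature bounds, and suppose for simplicity that all features have equally many nonzeros. Given $K$ and a target error of at least
$$\frac1{K^2}\sum_{j>K}a_j^2+\frac1{nK}\Big(\sum_j a_j\Big)^2,$$
the method reaches the target with high probability in $K$ passes, up to a squared logarithmic factor. For weights bounded in $\ell_p$, $0<p<2$, and $n$ at least a suitable power of $K$, the rate is $K^{-(1+2/p)}$, whose order is arbitrarily high for small $p$.

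Both terms are necessary in the worst case for every sequence with $a_1=a_2$, once it is scaled down sufficiently. For $K\le n/2$, the first is necessary for all methods, accelerated or not, that read one feature at a time and keep each weight at zero until they see a nonzero derivative for it. The second is necessary for all sequential methods that satisfy a sufficient decrease condition.

## 1 Introduction

A maximum entropy (Maxent) model gives a label $y$ in a context $x$ the probability
$$P_w(y|x)=\frac{S_w(x,y)}{T_w(x)},\qquad S_w(x,y)=e^{\sum_t w_tf_t(x,y)},\qquad T_w(x)=\sum_yS_w(x,y).\tag{1}$$
For an empirical distribution $\tilde P$ on finitely many contexts and labels, training minimizes
$$L(w)=\sum_x\tilde P(x)\log T_w(x)-\sum_tw_t\tilde P(f_t)+\frac{\|w\|_2^2}{2\sigma^2},\tag{2}$$
where $\tilde P(f_t)$ is the empirical mean of $f_t$. We allow $\sigma=\infty$, the unregularized case.

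Huang et al. (2009) placed four training methods in one framework: GIS (Darroch and Ratcliff, 1972), IIS (Della Pietra et al., 1997), SCGIS (Goodman, 2002), and coordinate descent (CD). They proved linear convergence and compared the methods by the tightness of their sub-problems. This leaves the question of how fast the best method of this kind can be.

We answer it, in the worst case and up to logarithmic factors, for sequential methods that read one feature at a time and make a sufficient decrease at each step. The upper bound holds for all Maxent problems. The matching lower bounds are for features of equal cost. Section 2 defines the classes of methods and states the results. Section 3 gives the new method, and Section 4 proves the lower bounds.

**Notation.** There are $n$ features. Feature $t$ has $c_t\ge1$ nonzeros, $\#\mathrm{nz}=\sum_tc_t$, and $q_t=\sqrt{c_t/\#\mathrm{nz}}$. The second derivative of $L$ along $e_t$ is an average of variances plus $1/\sigma^2$, so it is at most
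$$\Lambda_t=\frac14\sum_x\tilde P(x)\Big(\max_yf_t(x,y)-\min_yf_t(x,y)\Big)^2+\frac1{\sigma^2}.$$
We assume $\Lambda_t>0$. With $g=\nabla L(w)$, we have
$$L(w+ze_t)-L(w)\le g_tz+\Lambda_tz^2/2.\tag{3}$$

The *scaled weights* of a vector $u$ are $\bar u_t=\sqrt{\Lambda_t}\,|u_t|$. Let $\tau_K(u)$ be the sum of $\bar u_t^2$ over all but the $K$ largest, and define
$$\|u\|_q=\sum_tq_t\bar u_t,\qquad E_K(u)=\frac{\tau_K(u)}{K^2}+\frac{\|u\|_q^2}{K}.\tag{4}$$
If the $c_t$ are equal, $E_K(u)$ is the expression in the abstract.

## 2 A Framework for Counting Passes

### 2.1 The Framework

**Sequential update.** Following Huang et al. (2009), a sequential IS method picks a feature $t$ and an approximate function $A_t$ with
$$A_t(z)\ge L(w+ze_t)-L(w),\qquad A_t(0)=0.\tag{5}$$
It then adds an exact or approximate minimizer of $A_t$ to $w_t$. We allow any order of the features. When $S_w$ and $T_w$ are stored, such a *visit* takes $O(c_t)$ operations (Goodman, 2002). We count it as $q_t^2$ *passes*, so visiting every feature once costs one pass.

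**Parallel update.** A parallel IS method bounds $L(w+z)-L(w)$ by $\sum_tA_t(z_t)$, with each $A_t(0)=0$, and changes all weights together. Each step costs one pass.

**Local methods.** A method is *local* if it starts at $w=0$ and obeys two rules.

1. It learns about the data only from values of $L$, from visits, and from the constants $n$, $\sigma$, $c_t$, $\Lambda_t$ and $\max_{x,y}\sum_jf_j(x,y)$. A visit to $t$ at $w$ returns the function $z\mapsto L(w+ze_t)-L(w)$. It also returns, for the pairs with $f_t(x,y)\ne0$, the unordered list of tuples
$$\Big(\tilde P(x),\ \tilde P(x,y),\ P_w(y|x),\ f_t(x,y),\ \sum_jf_j(x,y)\Big).$$
2. Every point that it queries or outputs has $w_t=0$, unless an earlier visit to $t$ has returned a nonzero derivative.

Local methods may be randomized. GIS, IIS, SCGIS and CD are local. So are accelerated CD, accelerated gradient descent and standard LBFGS, for which a gradient costs $n$ visits.

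**Regular steps.** Let $z_S$ be the vector $z$ with the entries outside $S$ set to zero. For $0<\gamma\le1/2$, a step $z$ from $w$ is *$\gamma$-regular* if
$$L(w+z_S)-L(w)\le\gamma\,g^Tz_S\qquad\text{for every }S\subseteq\{1,\dots,n\}.\tag{6}$$
For a sequential step, this is the sufficient decrease condition in the line search of Huang et al. (2009). For a parallel step, it follows from $A_t(z_t)\le\gamma g_tz_t$ for all $t$. Exact minimization of a smooth convex $A_t$ gives this inequality with $\gamma=1/4$ whenever $A_t''$ varies by at most a factor of two along the step.

### 2.2 Existing Methods

Suppose the $c_t$ are equal, $u$ is a minimizer, and $\Delta_0=L(0)-L(u)$. After $K$ passes, CD with uniform sampling has expected error $O((\|\bar u\|_2^2+\Delta_0)/K)$ (Nesterov, 2012; Lu and Xiao, 2015). Momentum replaces $K$ by $K^2$ (Fercoq and Richtárik, 2015).

Greedy selection gives bounds of order $R_1^2/m$ after $m$ updates, where $R_1$ is an $\ell_1$ radius (Dhillon et al., 2011). In general, however, each selection needs a full gradient. Cheaper adaptive orders include random shrinking (Richtárik and Takáč, 2014), adaptive frequencies (Glasmachers and Dogan, 2014) and bandit sampling (Salehi et al., 2018). Karimireddy et al. (2019) noted the lack of a simply described class of functions on which adaptive sampling or active sets provably beat uniform sampling. Our results give such classes.

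The closest rates come from full-gradient methods. For $1\le p<2$, Martínez-Rubio et al. (2026) obtain the rate $K^{-(1+2/p)}$, up to logarithms, on the $\ell_p$ ball for all $K\le n$. Ouyang (2026) treats quadratics with $p=1$. These results use the Euclidean smoothness constant, which can be $n$ times the coordinate-wise one, and their exponent is at most three. The main new points here are the formula for arbitrary weight sequences, the exponents above three, and their attainment by monotone one-variable updates.

### 2.3 Main Results

The upper bound allows an additional separable term, such as an $\ell_1$ penalty. Let $F(w)=L(w)+\sum_tr_t(w_t)$, where each $r_t:\mathbb R\to\mathbb R$ is convex.

**Theorem 1.** *Let $L$ be any differentiable convex function satisfying (3). Fix $\varepsilon>0$ and integers $K\ge1$ and $\ell\ge\ln(3\,\#\mathrm{nz})$ with $2^\ell\varepsilon\ge F(0)-\inf F$. Algorithm 1 never increases $F$ and stops after $O(K\ell^2)$ passes. For every $u$ with $E_K(u)\le\varepsilon$, its output satisfies*
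$$\Pr\big[F(w)\le F(u)+\varepsilon\big]\ge1-e^{-\ell},\qquad \mathbb E F(w)\le F(u)+2\varepsilon .$$
*If all $r_t=0$, the method is local and its steps are $\frac12$-regular.*

The vector $u$ need not be a minimizer, and no strong convexity is assumed. For (2), $L(0)-\inf L$ is at most the logarithm of the number of labels. If a suitable $K$ is unknown, one can try $K=1,2,4,\dots$ and keep the best output.

For the lower bounds, a *profile* is a sequence
$$\frac1{2n}\ge a_1=a_2\ge a_3\ge\dots\ge a_n\ge0 .$$
The first inequality only fixes the scale, since all our bounds are homogeneous in $a$.

A *problem of profile $a$* is an unregularized Maxent problem with equal $c_t$ that has a minimizer $u$ whose $j$th largest scaled weight is at most $a_j$ for every $j$. Such a minimizer satisfies
$$E_K(u)\le E_K(a):=\frac1{K^2}\sum_{j>K}a_j^2+\frac{\|a\|_1^2}{nK}.$$
The *error* of $w$ is $L(w)-\min L$. All problems constructed below have two labels, binary features, and two nonzeros per feature.

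**Theorem 2.** *For every profile $a$ and integer $1\le K\le n/2$, there is a random problem of profile $a$ on which every local method using at most $K/22$ passes has expected error at least*
$$\frac1{72K^2}\sum_{j>K}a_j^2 .$$

**Theorem 3.** *Let $a$ be a profile, and consider methods that start at $0$ and take only $\gamma$-regular steps.*

*(a) For every integer $m\ge1$, there is a problem of profile $a$ on which any $m$ steps, sequential or parallel, leave error at least $\gamma\|a\|_1^2/(1296m)$.*

*(b) For every integer $K\ge1$, there is a random problem of profile $a$ on which every sequential method whose order is chosen independently of the problem has expected error at least $\gamma\|a\|_2^2/(6912K)$ after $K$ passes.*

Table 1 compares the classes.

| Methods with regular steps | Lower bound on the error | Example: $a_j\propto j^{-2}$ for $j\ge2$, $n\ge K^4$ |
|---|---|---|
| Parallel | $\lVert a\rVert_1^2/K$ | $a_1^2K^{-1}$ |
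| Sequential, order fixed in advance | $\lVert a\rVert_2^2/K$ | $a_1^2K^{-1}$ |
| Sequential and local, any order | $E_K(a)$ | $a_1^2K^{-5}$ |

Table 1: Worst-case error after $K$ passes for fixed $\gamma$, up to constant factors in the error and in $K$. Algorithm 1 attains the last row with $O(K\ell^2)$ passes.

**Corollary 1.** *Let $a$ be a profile, and let $K_\varepsilon$ be the least $K\ge1$ with $E_K(a)\le\varepsilon$. Algorithm 1 reaches expected error $2\varepsilon$ on every problem of profile $a$ in $O(K_\varepsilon\ell^2)$ passes. Every local sequential method with $\gamma$-regular steps that reaches this error on all such problems needs $\Omega(\gamma K_\varepsilon)-O(1)$ passes.*

*Proof.* The upper bound is Theorem 1. For the lower bound, note that $\sum_{j>K}a_j^2\le a_K\|a\|_1\le\|a\|_1^2/K$, where $a_j=0$ for $j>n$. So if $K>n/2$, the first term of $E_K(a)$ is at most twice the second. Theorem 2 and Theorem 3(a) with $m=nK$ therefore show, for every $K$, that $K/22$ passes leave worst-case expected error at least $c\gamma E_K(a)$. Here $c>0$ is an absolute constant.

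Put $i=\lceil2/(c\gamma)\rceil$ and $K=\lfloor(K_\varepsilon-1)/i\rfloor$. If $K\ge1$, then $E_K(a)\ge iE_{iK}(a)>i\varepsilon$, so this error exceeds $2\varepsilon$. ∎

**Corollary 2.** *Let the $c_t$ be equal, $0<p<2$, $K\ge2$, and $n^{\min(1,\,2/p-1)}\ge K^{2/p}$. If $\|\bar u\|_p\le U$, then Theorem 1 applies with*
$$\varepsilon=2U^2K^{-(1+2/p)} .$$
*For small enough $U$, every local method using at most $K/22$ passes has expected error $\Omega_p(U^2K^{-(1+2/p)})$ on some Maxent problem with such a minimizer $u$.*

*Proof.* Each scaled weight outside the $K$ largest is at most $UK^{-1/p}$, so $\tau_K(u)\le U^2K^{1-2/p}$. Also,
$$\|u\|_q^2=\|\bar u\|_1^2/n\le n^{-\min(1,\,2/p-1)}U^2\le U^2K^{-2/p}.$$
For the lower bound, the assumptions give $n\ge K^2\ge2K$. Apply Theorem 2 to the profile whose nonzero entries are $2K$ copies of $U(2K)^{-1/p}$. ∎

## 3 A New IS Method

In this section we rescale the variables so that $\Lambda_t=1$. Then $\bar u_t=|u_t|$.

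### 3.1 The Approximate Function

For a parameter $\lambda>0$, define
$$A_t(z)=g_tz+\frac{z^2}2+r_t(w_t+z)-r_t(w_t)+\lambda q_t\big(|w_t+z|-|w_t|\big)_+ .\tag{7}$$
By (3), this satisfies (5) with $F$ in place of $L$.

The last term loosens the bound on purpose. It charges for enlarging a weight, which keeps $\|w\|_q$ under control. It gives no reward for shrinking a weight, so $F$ itself never increases. Mukherjee et al. (2013) address the same growth problem in AdaBoost by rescaling the whole vector.

Let $z_t$ minimize $A_t$, and put $b_t=\sqrt{-2A_t(z_t)}$. When $r_t=0$, the step has a closed form. With $v=w_t-g_t$,
$$w_t+z_t=\begin{cases}v,&|v|\le|w_t|,\\ \operatorname{sign}(v)\max\{|w_t|,\ |v|-\lambda q_t\},&\text{otherwise.}\end{cases}$$
Thus $z_t$ lies between $0$ and $-g_t$. The step is zero if $g_t=0$, and it is $\frac12$-regular by (3).

**Lemma 1.** *For all $w$, $u$ and $t$,*
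$$F(w)-F(w+z_te_t)\ge\frac{b_t^2}2+\lambda q_t\big(|w_t+z_t|-|w_t|\big)_+,\tag{8}$$
$$F(w)-F(u)\le\lambda\|u\|_q+\sum_t\Big(\frac{b_t^2}2+b_t|w_t|+b_t|u_t|\Big).\tag{9}$$

*Proof.* Inequality (8) follows from (3) and (7).

Since $A_t$ is 1-strongly convex, $A_t(z)\ge-b_t^2/2+(z-z_t)^2/2$. Taking $z=0$ gives $|z_t|\le b_t$. Hence
$$A_t(z)-z^2/2\ge-b_t^2/2-b_t|z|\qquad\text{for all }z.$$
Take $z=u_t-w_t$ and sum over $t$. By convexity of $L$, the left sides sum to at most $F(u)-F(w)+\lambda\|u\|_q$. This gives (9). ∎

### 3.2 The Order of Updates

A feature is visited more often if its weight is large or if its earlier visits were productive.

> **Algorithm 1** A sequential IS method with an adaptive order
>
> Given $\varepsilon$, $K$, $\ell$. Set $w=0$ and $R=\sqrt{\varepsilon K}$.
>
> For $\delta=2^{\ell-1}\varepsilon,\ \dots,\ 2\varepsilon,\ \varepsilon$, run one *stage*:
>
> - Set $M=4096(K\ell+\ell^2R^2/\delta)$, $\ \theta=20\sqrt{\delta M}$, $\ \lambda=\delta/(4R)$, and $h_t=1$ for all $t$.
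> - While the stage has used fewer than $100M$ passes:
>   1. Draw $t$ with probability proportional to $\rho_t=h_t+|w_t|/(q_t\|w\|_q)$. If $w=0$, use $\rho_t=h_t$.
>   2. Minimize (7) to get $z_t$ and $b_t$. Let $s_t=\min\{1,\ b_t/(\theta q_t)\}$.
>   3. Set $w_t\leftarrow w_t+z_t$ and $h_t\leftarrow h_t+s_t$.

Two binary trees holding $h_t$ and $|w_t|/q_t$, together with the number $\|w\|_q$, implement step 1 in $O(\log n)$ operations. Only the drawn feature is evaluated. We have not optimized the constants.

The analysis bounds the growth of $\ln h_t$ on the features that matter for $u$. This idea comes from the reweighting arguments of Clarkson (1995) and Auer et al. (2002). The key point here is that, in the count of passes spent finding features, a single feature is charged at most $O(\ell)$ per stage, however large its weight. This is what removes the $K$ largest weights from the first term of (4).

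### 3.3 Convergence

**Lemma 2.** *Let $E_K(u)\le\varepsilon$. Suppose a stage starts with $F(w)-F(u)\le2\delta$ and $\|w\|_q\le8(\ell-1)R$. Then it ends with $F(w)-F(u)\le\delta$ with probability at least $1-e^{-3M}$.*

*Proof.* The assumption on $u$ and the choice of $M$ give
$$\|u\|_q\le R,\qquad\tau_K(u)\le\delta K^2,\qquad\ell R/\sqrt\delta\le\sqrt M/64.\tag{10}$$
Call a step *active* if $F(w)-F(u)>\delta$ just before it. In the analysis, $b_t$ and $s_t$ are defined for every feature at the current point, whether or not that feature is drawn.

*Step 1: the cost of a draw.* Before an active step, $F$ has fallen by less than $\delta$ in this stage. By (8), the earlier steps of the stage satisfy $\sum b^2\le2\delta$. They have also increased $\|w\|_q$ by at most $\delta/\lambda=4R$, so $\|w\|_q\le8\ell R$.

The earlier steps satisfy $\sum q^2\le100M$, and each added at most $qb/\theta$ to $\sum_tq_t^2h_t$. By the Cauchy–Schwarz inequality,
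$$\sum_tq_t^2h_t\le1+\frac{\sqrt{100M\cdot2\delta}}\theta\le2,\qquad\text{so}\qquad\sum_t\rho_tq_t^2\le3.\tag{11}$$

*Step 2: the progress of a draw.* Define
$$\mu_t=\frac{4\theta q_t|u_t|}\delta+\min\Big\{1,\frac{16u_t^2}{\delta M}\Big\},\qquad X_t=\min\Big\{1,\ \frac{Mb_t^2}\delta+\frac{\mu_ts_t}{h_t}\Big\}.$$
We claim that at every active step,
$$\sum_t\rho_tX_t\ge1.\tag{12}$$
Since $\rho_t\ge h_t\ge1$, this holds if some $X_t=1$. Otherwise, with $B=\sum_t\rho_tb_t^2$,
$$\sum_t\rho_tX_t\ge\frac{MB}\delta+\sum_t\mu_ts_t.$$
It therefore suffices to prove $\sum_t\mu_ts_t\ge1$ when $B<\delta/M$.

In that case $\sum_tb_t^2/2\le B/2\le\delta/8$. The definition of $\rho_t$ gives $\sum_tw_t^2/\rho_t\le\|w\|_q^2$. Hence, by Cauchy–Schwarz and (10),
$$\sum_tb_t|w_t|\le\sqrt B\,\|w\|_q\le8\ell R\sqrt{\delta/M}\le\delta/8.$$
Also $\lambda\|u\|_q\le\delta/4$. The step is active, so (9) gives
$$\sum_tb_t|u_t|>\delta/2.$$

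Let $V=\{t:s_t=1\}$. There are two cases.

- Suppose $\sum_{t\notin V}b_t|u_t|\ge\delta/4$. Outside $V$ we have $b_t=\theta q_ts_t$, so the first term of $\mu_t$ gives $\sum_t\mu_ts_t\ge1$.
- Otherwise $\sum_{t\in V}b_t|u_t|>\delta/4$. Since $\sum_tb_t^2<\delta/M$, Cauchy–Schwarz gives $\sum_{t\in V}u_t^2>\delta M/16$. The second term of $\mu_t$ then gives $\sum_{t\in V}\mu_t\ge1$.

This proves (12).

*Step 3: the total progress is bounded.* Suppose the stage fails, that is, it ends with $F(w)-F(u)>\delta$. Then all its steps are active, and $\sum b^2\le2\delta$ over the whole stage.

By (11), each final $h_t$ is at most $2/q_t^2+1\le3\,\#\mathrm{nz}$. Since $x\le2\ln(1+x)$ on $[0,1]$, the sum of $s_t/h_t$ over all visits to a fixed feature $t$ is at most $2\ln(3\,\#\mathrm{nz})\le2\ell$.

Bound the second term of $\mu_t$ by $1$ for the $K$ largest weights, and by $16u_t^2/(\delta M)$ for the others. With (10), this gives
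$$\sum_t\mu_t\le\frac{4\theta R}\delta+K+\frac{16K^2}M\le80R\sqrt{M/\delta}+2K.$$
So the values of $X$ at the drawn features sum to at most
$$2M+2\ell\sum_t\mu_t\le2M+\frac{160}{64}M+4K\ell\le5M.\tag{13}$$

*Step 4: failure is unlikely.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. At an active step, conditionally on the past, (11) and (12) give
$$\mathbb E\exp\big(q_t^2/12-X_t\big)\le1+\mathbb E\big[q_t^2/6-X_t/2\big]\le1.$$
A stage has a bounded number of steps. Hence the product of these exponentials over its active steps has expectation at most one.

If the stage fails, its steps have $\sum q^2\ge100M$. By (13), the product is then at least $\exp(100M/12-5M)\ge e^{3M}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Monotonicity follows from (8). Locality and regularity follow from the closed form in Section 3.1.

A stage uses at most $100M+1$ passes. Since $R^2=\varepsilon K$ and $\sum_\delta\varepsilon/\delta\le2$, the values of $M$ sum to at most $3\cdot4096\,K\ell^2$. This gives the bound on the number of passes.

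The first stage starts with $F(w)-F(u)\le2^\ell\varepsilon=2\delta$. Suppose all stages before the current one have succeeded. Then the current one starts with $F(w)-F(u)\le2\delta$. If $F(w)\le F(u)$, it succeeds by monotonicity.

Otherwise, an earlier stage with parameter $\delta'$ has decreased $F$ by at most $2\delta'$. By (8), it has increased $\|w\|_q$ by at most $2\delta'\cdot4R/\delta'=8R$. So $\|w\|_q\le8(\ell-1)R$, and Lemma 2 applies.

Since $M\ge4096\ell$ in each of the $\ell$ stages, the total failure probability is at most $e^{-\ell}$. Finally,
$$\mathbb EF(w)-F(u)\le\varepsilon+e^{-\ell}2^\ell\varepsilon\le2\varepsilon.\qquad∎$$

## 4 Lower Bounds

Consider a context with two labels that carry disjoint sets of binary features. Let $v$ be the total weight on the first label minus the total weight on the second. If the first label has empirical frequency $p_\alpha=1/(1+e^{-\alpha})$, the loss of this context is, up to a constant,
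$$\phi_\alpha(v)=\log\frac{1+e^v}{1+e^\alpha}-p_\alpha(v-\alpha).$$
This function is convex, with minimum zero at $v=\alpha$, and $\phi_0$ is even. We have $\phi_\alpha''\le1/4$ everywhere and $\phi_\alpha''\ge1/6$ on $[-1,1]$. So for $0\le\alpha\le1$,
$$\phi_\alpha(0)\le\frac{\alpha^2}8,\qquad\phi_\alpha(v)\ge\frac{(v-\alpha)^2}{12}\ \text{ if }|v|\le1,\qquad\phi_\alpha(v)\ge\frac{(\alpha-|v|)_+^2}{12}\ \text{ for all }v.\tag{14}$$
Below we drop the additive constants from $L$.

### 4.1 The Cost of Finding Features

We use a version of the chain function of Nesterov (2004), hidden among irrelevant features. Rule 2 for local methods is the zero-respecting condition of Carmon et al. (2020a).

**Proof of Theorem 2.** Let $J=\lfloor n/(2K)\rfloor$. Choose uniformly at random $J$ disjoint ordered lists of $K$ features each, called *paths*. Call the other features *decoys*. There will be $N=J(K+1)+2(n-JK)\le2n$ equally likely contexts.

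Put $\alpha_i=\sqrt N\,a_{iK}\le1$. Path $i$, with features $t_1,\dots,t_K$, has $K+1$ contexts with total loss
$$G_i(w)=\phi_{\alpha_i}(w_{t_1})+\sum_{j=1}^{K-1}\phi_0(w_{t_j}-w_{t_{j+1}})+\phi_{\alpha_i}(w_{t_K}).$$
Each decoy $t$ has two contexts, each with loss $\phi_0(w_t)$.

Every feature has $c_t=2$ and $\Lambda_t=1/(2N)$. The vector equal to $\alpha_i$ on path $i$ and to zero on the decoys has loss zero. The problem therefore has profile $a$.

*An unfinished path leaves error.* Suppose some weight on path $i$ is zero. Clipping the weights of the path to $[0,\alpha_i]$ increases no term of $G_i$. After clipping, at most $K$ consecutive differences lead from $\alpha_i$ to that zero weight. By (14) and Cauchy–Schwarz,
$$G_i(w)\ge\frac{\alpha_i^2}{12K}.\tag{15}$$

*A path is unlikely to be finished.* The method makes at most $Q=\lfloor nK/22\rfloor$ visits. Fix $i$, and condition on the method's random bits and on all other paths. Path $i$ is then a uniform ordered list from a pool of at least $n/2+K$ features. It has at least $(n/2)^K$ possible values.

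Call a visit a *discovery* if the visited feature lies on path $i$, has not yet been discovered, and is either an end of the path or a neighbor of a discovered feature. The discovered features form a prefix and a suffix of the path. So each discovery has at most two possible positions.

By induction on the visits, all undiscovered features of the pool have weight zero. Indeed, consider a visit to such a feature that is not a discovery. The feature is a decoy, or an interior feature whose two neighbors have weight zero. In both cases the visit returns the function $2\phi_0(z)/N$ and two copies of the tuple $(1/N,\,1/(2N),\,1/2,\,1,\,1)$. The derivative is zero, so the weight stays zero.

It follows that every answer, including every value of $L$, is determined by the query and by the features discovered so far, together with their positions. The whole run can therefore be reconstructed from the times of the discoveries and one bit for each.

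If all $K$ features are discovered, this information determines path $i$. That event thus has probability at most
$$\binom QK\frac{2^K}{(n/2)^K}\le\Big(\frac{4eQ}{nK}\Big)^K\le\frac12.$$

*Summing over paths.* By (15), the expected error is at least
$$\frac1N\sum_{i=1}^J\frac12\cdot\frac{\alpha_i^2}{12K}=\frac1{24K}\sum_{i=1}^Ja_{iK}^2.$$
Since $a$ is nonincreasing and $\lfloor n/K\rfloor\le3J$,
$$\sum_{j>K}a_j^2\le K\sum_{i=1}^{\lfloor n/K\rfloor}a_{iK}^2\le3K\sum_{i=1}^Ja_{iK}^2.$$
The theorem follows. ∎

### 4.2 The Cost of Moving Weights

**Proof of Theorem 3.** Put $\tilde a_{2i-1}=\tilde a_{2i}=a_{2i}$ for $i\le n/2$, and $\tilde a_n=0$ if $n$ is odd. Then $\tilde a_j\le a_j$ for all $j$. Since $a_1=a_2$ and $a_{2i+1}\le a_{2i}$,
$$\|\tilde a\|_1\ge\tfrac23\|a\|_1,\qquad\|\tilde a\|_2^2\ge\tfrac23\|a\|_2^2.\tag{16}$$

Let $v(w)=\sum_t(-1)^tw_t$ and $\alpha=\sqrt Z\,\tilde a$, where $Z$ is the sum of the context weights below. The two problems are
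$$\text{(a)}\quad ZL(w)=\phi_0(v(w))+\eta\,\phi_{\|\alpha\|_1}\Big(\sum_tw_t\Big),\qquad\eta=\frac\gamma{12m},\quad Z=1+\eta;$$
$$\text{(b)}\quad ZL(w)=\phi_0(v(w))+\eta\sum_t\phi_{\alpha_t}(w_t),\qquad\eta=\frac\gamma{48K},\quad Z=1+n\eta.$$
In (b), the features are then renamed by a uniformly random permutation.

Both problems have $c_t=2$, $\Lambda_t\le1/(2Z)$ and $L(\alpha)=0$, so they have profile $a$. Put $\Gamma=\eta\|\alpha\|_1^2$ in (a) and $\Gamma=\eta\|\alpha\|_2^2$ in (b). Because $a_1\le1/(2n)$, all subscripts of $\phi$ are at most one and $\Gamma\le1/2$.

By (14), $ZL(0)\le\Gamma/8<1/12\le\phi_0(1)$. Hence $|v(w)|\le1$ whenever $L(w)\le L(0)$.

*Regular steps are short.* Let $z$ be a regular step from such a point. Convexity and (6) give $g^Tz_S\le0$ for every $S$, so $L(w+z_S)\le L(w)$.

Let $S$ be the set of coordinates whose step raises $v$, or the set of those whose step lowers it. Then $z_S$ changes $v$ by $\pm\|z_S\|_1$, within $[-1,1]$. Since $\phi_0''\ge1/6$ there,
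$$0\ge Z\big(L(w+z_S)-L(w)\big)\ge Zg^Tz_S+\|z_S\|_1^2/12.$$
Adding the inequalities for the two sets gives $-Zg^Tz\ge\|z\|_1^2/24$. By (6), the step decreases $ZL$ by at least $\gamma\|z\|_1^2/24$. The total decrease is at most $\Gamma/8$, so
$$\sum_{\text{steps}}\|z\|_1^2\le3\Gamma/\gamma.\tag{17}$$

*Part (a).* After $m$ steps, (17) gives $\|w\|_1^2\le3m\Gamma/\gamma=\|\alpha\|_1^2/4$. By (14) and (16),
$$L(w)\ge\frac{\eta\|\alpha\|_1^2}{48Z}=\frac{\gamma\|\tilde a\|_1^2}{576m}\ge\frac{\gamma\|a\|_1^2}{1296m}.$$

*Part (b).* Let $I$ be the set of features visited at most $2K$ times in the first $nK$ visits. It contains at least $n/2$ features and is independent of the permutation. So $\mathbb E\sum_{t\in I}\alpha_t^2\ge\|\alpha\|_2^2/2$.

By (17) and Cauchy–Schwarz,
$$\sum_{t\in I}w_t^2\le6K\Gamma/\gamma=\|\alpha\|_2^2/8.$$
Now use (14), (16) and the inequality $(\alpha_t-|w_t|)_+^2\ge\alpha_t^2/2-w_t^2$ to get
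$$\mathbb EL(w)\ge\frac\eta{12Z}\Big(\frac14-\frac18\Big)\|\alpha\|_2^2=\frac{\gamma\|\tilde a\|_2^2}{4608K}\ge\frac{\gamma\|a\|_2^2}{6912K}.\qquad∎$$

## 5 Conclusions

For local sequential methods with sufficient decrease and features of equal cost, the worst-case number of passes is determined, up to logarithmic factors, by two quantities. The tail of the weights governs the cost of finding the relevant features. Their $\ell_1$ norm governs the cost of moving the weights. One IS method with an adaptive order meets both bounds.

The gain requires decaying weights and many features. When all weights have similar size, accelerated CD, whose steps are not regular, has the better bound. Methods that use the co-occurrence structure of the data, such as those of Carmon et al. (2020b), are not local and fall outside Theorem 2. We have not tested Algorithm 1 experimentally. We leave open whether momentum can reduce the second term of (4) while keeping the first for every profile.
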